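# Optimal In-sample Selection for Latent Position Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An out-of-sample extension classifies a new vertex from its edges to a fixed set of in-sample vertices. Tang, Park and Priebe asked how this set should be chosen, and suggested leverage scores. We answer the question in the minimax sense, for an unknown positive definite kernel of any rank. Let $\rho$ be the sparsity factor and $\gamma$ the margin between the classes in feature space. To reach error $\epsilon$, it is necessary and sufficient to keep $2\log(1/\epsilon)/(\rho\gamma^4)$ in-sample vertices. If they are chosen without the labels, by leverage scores or in any other way, the number is $\log(1/\epsilon)/(8\epsilon\rho\gamma^4)$, and uniform sampling attains it. The latter is also the size of the smallest training graph from which any method can reach error $\epsilon$. Both constants are sharp in the limit of sparse graphs, small margin and high confidence, and both are attained in polynomial time. For noisy labels we find the optimal exponents with and without label-based selection.

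## 1 Introduction

In statistical pattern recognition one predicts the label $Y\in\{-1,1\}$ of a feature vector $X$ from a training sample, where
$$(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)\overset{\mathrm{i.i.d.}}{\sim}F.$$
In vertex classification the features are hidden. One sees a graph in which $i$ and $j$ are adjacent with probability $\rho\kappa(X_i,X_j)$, for an unknown positive definite kernel $\kappa$. Each kernel value is thus observed through a single random bit.

The usual approach embeds the graph spectrally and classifies the embedded points. This is universally consistent for universal kernels (Tang, Sussman and Priebe, 2013). To avoid a new eigendecomposition for each new vertex, Tang, Park and Priebe (2013) fix a set of *in-sample* vertices and place every other vertex using only its edges to that set. They end by asking which in-sample vertices give the best out-of-sample inference. In particular, they ask whether error bounds for the Nyström approximation, or leverage scores, can guide the choice.

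Later work gave concentration inequalities and limit theorems for the extension (Levin et al., 2018, 2021) and developed it into a method for estimation and testing (Kumar, Tang and Sengupta, 2026). These results concern models of fixed rank and i.i.d. or uniformly sampled in-sample vertices. Sharp constants for vertex labelling are known in block models (Zhang and Zhou, 2016; Hajek, Wu and Xu, 2017). To our knowledge none were known for general kernels.

There is also related work on kernels that can be evaluated exactly. Balcan, Blum and Vempala (2006) use random landmarks as features, and Bach and Jordan (2005) use labels to choose Nyström columns. Closest to us, Srebro (2007) and Balcan, Blum and Srebro (2008) show that a margin $\gamma$ yields a gap of order $\gamma^2$ in average similarity to a suitably weighted population. That observation underlies our upper bounds. The noisy kernel methods of Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) and Gentinetta et al. (2024) rely on repeated measurements, which a graph does not provide.

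In this paper we determine how many in-sample vertices are needed when the classes have margin $\gamma$. To leading order the answer is as follows.

| Choice of in-sample vertices | Number needed for error $\epsilon$ | Error with $m$ of them |
|---|---|---|
| Using the labels | $\dfrac{2\log(1/\epsilon)}{\rho\gamma^4}$ | $\exp(-m\rho\gamma^4/2)$ |
| Using the graph alone | $\dfrac{\log(1/\epsilon)}{8\epsilon\rho\gamma^4}$ | $\dfrac{\log(m\rho)}{8m\rho\gamma^4}$ |

No dimension, rank or spectral gap appears. The second row also gives the minimax sample complexity of vertex classification itself. Up to constant factors, the optimal training size and the optimal number of in-sample vertices are attained together by the following rule.

> **Algorithm 1 (condensed neighbour vote).**
> **Input:** adjacency matrix $\mathbf A$ and labels $Y_1,\dots,Y_n$.
> *Step 1.* Set $S=\emptyset$.
> *Step 2.* For $t=1,\dots,n$, predict $Y_t$ by $\operatorname{sign}\sum_{i\in S}Y_iA_{ti}$. If the prediction is wrong, add $t$ to $S$.
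> **Output:** the set $S$ held just before a uniformly random step $t$, and its majority vote.

This is the kernel perceptron with edges in place of kernel values. It is also a graph version of the condensed nearest neighbour rule of Hart (1968). The sharp constants require finer procedures, which draw on boosting (Schapire, 1990; Freund and Schapire, 1997).

Section 2 describes the model and Section 3 states the results. Section 4 presents the two extremal examples, which give the lower bounds. Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2 Framework

Let $\mathcal X$ be a compact metric space and $\kappa:\mathcal X^2\to[0,1]$ a continuous positive definite kernel, possibly of finite rank. Write $\kappa(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a feature map $\Phi$ into a Hilbert space. Then $\|\Phi(x)\|\le1$.

The *training vertices* $1,\dots,n$ carry i.i.d. pairs $(X_i,Y_i)\sim F$. Given these, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho\kappa(X_i,X_j)$, where $\rho\in(0,1]$. An *out-of-sample vertex* carries an independent pair $(X,Y)\sim F$. Its edges $\xi_i$ to the training vertices are generated in the same way.

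Put $Z=Y\Phi(X)$ and $Z_i=Y_i\Phi(X_i)$. The model has *margin* $\gamma$ if there is a unit vector $u$ with
$$\langle u,Z\rangle\ge\gamma\quad\text{almost surely}.$$
Let $\mathcal P_\gamma$ be the class of all such $(\mathcal X,\kappa,F)$. For a universal kernel, such as the Gaussian, any two classes with disjoint compact supports have a positive margin.

We close with some notation. Given a set $S$ with weights $a_i>0$, the *vote* and the *score* of a vertex $v\notin S$ are
$$V(v)=\sum_{i\in S}a_iY_iA_{vi},\qquad G(v)=Y_vV(v).$$
We take $\operatorname{sign}0=1$. For a target error $\epsilon$ we write
$$\ell=\log(1/\epsilon),\qquad m_0=\frac{\ell}{\rho\gamma^4}.$$

## 3 Selection of in-sample vertices

**Definition 1.** An $(n,m)$-*procedure* uses $\mathbf A$, the labels $Y_1,\dots,Y_n$ and auxiliary randomness. It returns a set $S\subset[n]$ of at most $m$ in-sample vertices and a possibly randomized classifier $g:\{0,1\}^S\to\{-1,1\}$. Its error is
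$$L(g)=\Pr[\,g(\xi_S)\ne Y\mid S,g,X_1,\dots,X_n\,].$$
The procedure is *label-blind* if $S$ is chosen without the labels. It *succeeds* if $\Pr[L(g)>\epsilon]\le\delta$ for every model in $\mathcal P_\gamma$. It may know $\epsilon,\delta,\gamma,\rho$, but not $\kappa$ or $F$.

We study three quantities:

- $m^*$, the least $m$ for which some $(n,m)$-procedure succeeds, with $n$ unrestricted;
- $m^\circ$, the same quantity for label-blind procedures;
- $n^*$, the least $n$ for which some $(n,n)$-procedure succeeds.

Keeping every training vertex is label-blind, so $m^\circ\le n^*$. Recomputing an embedding with the new vertex included is an $(n,n)$-procedure. Lower bounds on $n^*$ therefore apply to in-sample methods too.

### 3.1 Selection and Nyström approximation

The extension of Tang, Park and Priebe applies to $\xi_S$ the pseudo-inverse of the spectral embedding of $\mathbf A_{S,S}$. Any classifier trained on the resulting points gives a procedure in our sense. It is label-blind if $S$ is chosen uniformly, by leverage scores, or by minimizing a Nyström error. Note that in a label-blind procedure the classifier may still use all $n$ labels.

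The reason that selection can do better is the following. Let $Q$ be any reweighting of $F$, and draw $(X,Y)$ and $(X',Y')$ independently from $Q$. Then
$$\mathbb E[YY'\kappa(X,X')]=\|\mathbb E_QZ\|^2\ge\gamma^2. \tag{1}$$
So in every subpopulation, edges favour equal labels. In particular, the vertices on which a vote performs badly are informative about one another.

### 3.2 The number of in-sample vertices

Our main result is the following. Its proof is in Appendix A.

**Theorem 1.** *Fix $\gamma\in(0,1/8]$ and $\delta\in(0,1/2]$. For all sufficiently small $\epsilon$ and $\rho$,*
$$(2-5\gamma^2)\,m_0\le m^*\le(2+12\gamma^2)\,m_0, \tag{2}$$
$$(1-10\gamma^2)\,\frac{m_0}{8\epsilon}\le n^*\le(1+48\gamma^2)\,\frac{m_0}{8\epsilon}, \tag{3}$$
$$(1-\delta)(1-10\gamma^2)\,\frac{m_0}{8\epsilon}\le m^\circ\le n^*. \tag{4}$$
*The upper bounds in (2) and (3) are attained in polynomial time, the first with at most $3m_0/\epsilon$ training vertices. The lower bounds hold for Gaussian kernels, even if $\kappa$ and $X_1,\dots,X_n$ are revealed.*

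No relation between $\epsilon$ and $\rho$ is required. Solving for $\epsilon$ gives the last column of the table in Section 1. By (4), no label-blind rule improves on uniform sampling in the worst case, even in the leading constant as $\gamma,\delta\to0$. By (2), a set smaller by a factor of about $16\epsilon$ suffices when labels guide the choice.

### 3.3 A rule without tuning parameters

The analysis of Algorithm 1 follows Novikoff (1962), with one difference. A mistake may now occur at a vertex whose expected score is positive. We pay for such mistakes with an entropy bound.

**Lemma 1.** *Run Step 2 of Algorithm 1 on $n$ vertices with arbitrary positions and labels. Some steps may be skipped. The positions, labels and skipped steps may be random, but are determined before the edges among these vertices are drawn. Let $M$ be the number of mistakes, $\sigma=(\mathbb EM^2)^{1/2}$, and $w$ the sum of $Z_t$ over the mistakes. Then*
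$$\mathbb E\|w\|^2\le3\sigma^{3/2}\sqrt{\rho^{-1}\log(en/\sigma)}. \tag{5}$$

*Proof.* Let $p_t$ be the probability of a mistake at step $t$, given the positions, labels, skipped steps and past. Let $M_t$ and $w_t$ be the values of $M$ and $w$ before that step, and put $z_t=\langle w_t,Z_t\rangle$.

Let $a$ be the sum of $\kappa(X_t,X_i)$ over $i\in S$ with $Y_i=Y_t$, and $b$ the sum over the rest of $S$. Then $z_t=a-b$ and $a+b\le M_t$. If $z_t>0$, Chernoff's bound gives
$$p_t\le\inf_{\lambda>0}e^{\rho a(e^{-\lambda}-1)+\rho b(e^\lambda-1)}=e^{-\rho(\sqrt a-\sqrt b)^2}\le e^{-\rho z_t^2/(2M_t)}.$$
Hence $z_t\le\sqrt{2M_t\log(1/p_t)/\rho}$ whenever $p_t>0$. By Cauchy–Schwarz,
$$\mathbb E\|w\|^2\le\mathbb E\sum_tp_t(1+2z_t)\le\mathbb EM+2\sqrt{2/\rho}\,\Big(\mathbb E\sum_tp_tM_t\Big)^{1/2}\Big(\mathbb E\sum_tp_t\log\frac1{p_t}\Big)^{1/2}.$$
The first bracket equals $\mathbb E\binom M2\le\sigma^2/2$. By concavity, the second is at most $\mathbb EM\log(n/\mathbb EM)\le\sigma\log(en/\sigma)$. Finally, $M$ is an integer, so $\mathbb EM\le\min(\sigma,\sigma^2)\le\sigma^{3/2}$. ∎

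**Theorem 2.** *Let $\rho\in(0,1]$. On any fixed sequence of $n$ labelled positions with margin $\gamma$, Algorithm 1 satisfies*
$$\mathbb EM\le\frac{9\log(e+n\rho\gamma^4)}{\rho\gamma^4}.$$
*For a model in $\mathcal P_\gamma$, the same bound holds for $\mathbb E|S|$, and*
$$\mathbb EL(g)\le\frac{9\log(e+n\rho\gamma^4)}{n\rho\gamma^4}.$$

*Proof.* We have $\|w\|\ge\langle u,w\rangle\ge\gamma M$. So (5) gives $\sigma\rho\gamma^4\le9\log(en/\sigma)$. Either $\sigma\le9/(\rho\gamma^4)$ or $en/\sigma\le n\rho\gamma^4$, and the first claim follows in both cases. In the i.i.d. model, vertex $t$ is an out-of-sample vertex for the vote held before step $t$. Hence $\mathbb EL(g)=\mathbb EM/n$. ∎

Markov's inequality and the lower bounds of Section 4 now give the orders in Theorem 1 uniformly in $\gamma$ and $\rho$.

**Corollary 1.** *Fix $\delta\in(0,1/2]$. For all $\gamma\le1/4$, all $\rho\le1/2$ and all $\epsilon$ below an absolute constant, $m^*\asymp m_0$ and $m^\circ\asymp n^*\asymp m_0/\epsilon$. The implied constants depend only on $\delta$.*

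### 3.4 Noisy labels

The gain from selection persists when the classes overlap. Let $f(x)=\mathbb E[Y\mid X=x]$ and let $L^*$ be the Bayes risk. For $\alpha>0$, let $\mathcal N_\alpha$ be the class of models in which $f=\langle u,\Phi\rangle$ with $\|u\|\le1$, and which satisfy the noise condition of Mammen and Tsybakov (1999) in the form
$$\Pr[|f(X)|\le t]\le(4t)^\alpha\quad\text{for all }t>0.$$
Let $R^*$ be the minimax value of $\mathbb EL(g)-L^*$ over $\mathcal N_\alpha$, among procedures with $\mathbb E|S|\le m$ and $n$ unrestricted. Let $R^\circ$ be the same value for label-blind procedures.

**Theorem 3.** *There are $c,C>0$, depending only on $\alpha$, such that for all $\rho\in(0,1]$ and $D=m\rho\ge C$,*
$$cD^{-\frac{1+\alpha}4}\le R^*\le C\Big(\frac{\log D}D\Big)^{\frac{1+\alpha}4},\qquad cD^{-\frac{1+\alpha}{4+\alpha}}\le R^\circ\le C\Big(\frac{\log D}D\Big)^{\frac{1+\alpha}{4+\alpha}}.$$
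*The upper bounds are attained in polynomial time with $n\rho\le D^C$.*

The label-blind exponent is always below one, while the exponent with selection grows without bound in $\alpha$. The proof is in Appendix B.

## 4 Extremal examples

Two block models are, to leading order, the hardest members of $\mathcal P_\gamma$. In both, $\kappa$ equals $1$ within blocks and $1-\theta$ between blocks. This is the Gaussian kernel on the vertices of a regular simplex.

Throughout this section $\gamma\le1/4$ and $\rho,\delta\le1/2$. The terms $o(1)$ tend to zero with $\epsilon$, uniformly in these parameters.

We use one elementary estimate. Let $\theta\le1/2$, and let $P,Q$ be products of Bernoulli laws whose parameters lie in $[\rho(1-\theta),\rho]$ and differ by at most $\Delta$ in each coordinate. Put
$$h=\frac{\Delta^2}{2\rho(1-\theta)(1-\rho)}.$$
Consider a coordinate with parameters $p,q$. Under $P$, its log-likelihood ratio has mean $\int_q^p\frac{p-r}{r(1-r)}\,dr\le h$ and variance $p(1-p)(\operatorname{logit}p-\operatorname{logit}q)^2\le8h$. So if $P$ and $Q$ differ in at most $B/h$ coordinates, then
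$$P\big[\log(dP/dQ)>B+t\big]\le8B/t^2. \tag{6}$$

The first example has two equal blocks.

**Proposition 1.** $m^*\ge(2-o(1))(1-2\gamma^2)(1-\rho)\,m_0$.

*Proof.* Let $X=Y$ be uniform on $\{-1,1\}$ and $\Phi(y)=(y\gamma,\sqrt{1-\gamma^2})$. The margin is $\gamma$ and $\theta=2\gamma^2$. Condition on the training data. Let $P_y$ be the law of $\xi_S$ given $Y=y$, and let $P$ have all parameters equal to $\rho(1-\gamma^2)$. Then $\Delta=\rho\gamma^2$.

Suppose $mh\le\ell-\ell^{3/4}$. For some $y$ we have $P[g\ne y]\ge1/2$. By (6), $\log(dP/dP_y)\le mh+\sqrt{32\ell}$ with $P$-probability at least $3/4$. Hence, for large $\ell$,
$$L(g)\ge\tfrac12P_y[g\ne y]\ge\tfrac18e^{-mh-\sqrt{32\ell}}>\epsilon.\qquad∎$$

In the second example one small block is labelled $+1$, and the graph does not show which. The truncated second moment argument is familiar from sparse detection (Ingster, 1997).

**Proposition 2.** *With $c_{\gamma,\rho}=(1-9\gamma^2)(1-\rho)$,*
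$$n^*\ge(1-o(1))\,c_{\gamma,\rho}\frac{m_0}{8\epsilon},\qquad m^\circ\ge(1-\delta-o(1))\,c_{\gamma,\rho}\frac{m_0}{8\epsilon}.$$

*Proof.* Fix $\zeta\in(0,1/2)$. Put $d=\lfloor(1-\zeta)/\epsilon\rfloor$ and $\theta=4\gamma^2(1+2\gamma^2)$. Let $X$ be uniform on $[d]$, with
$$\Phi(j)=\sqrt{1-\theta}\,e_0+\sqrt\theta\,e_j$$
for orthonormal $e_0,\dots,e_d$. Let $Y=1$ exactly when $X=j^*$. The vector $u=2\gamma\theta^{-1/2}e_{j^*}-\gamma(1-\theta)^{-1/2}e_0$ satisfies $\langle u,Z\rangle=\gamma$. Its squared norm is $(1+2\gamma^2)^{-1}+\gamma^2/(1-\theta)\le1$. So the model lies in $\mathcal P_\gamma$.

Take $\Delta=\rho\theta$. Call a block *thin* if it contains at most $\nu=(1-\zeta)(\log d)/h$ vertices of $S$. We claim that if $j^*$ is thin and at least $\zeta d$ blocks are thin, then $L(g)>\epsilon$ for every $g$.

Let $P_j$ be the law of $\xi_S$ given $X=j$, and let $P_0$ have all parameters equal to $\rho(1-\theta)$. The ratio $\Lambda_j=dP_j/dP_0$ depends only on the coordinates in block $j$. Put $\tau=d^{1-\zeta/2}$. By (6), $P_j[\Lambda_j>\tau]=o(1)$ uniformly over thin $j$.

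Let $\mathcal J$ be the set of thin blocks other than $j^*$. Under $P_{j^*}$, the variables $\Lambda_j\mathbf 1\{\Lambda_j\le\tau\}$, $j\in\mathcal J$, are independent, with means $1-o(1)$ and variances at most $\tau=o(|\mathcal J|)$. Hence $\bar\Lambda=|\mathcal J|^{-1}\sum_{j\in\mathcal J}\Lambda_j$ is at least $1/2$ with $P_{j^*}$-probability $1-o(1)$. It follows that
$$P_{j^*}[g=1]\le o(1)+2\tau\,\mathbb E_0\big[\bar\Lambda\,\mathbf 1\{g=1\}\big]\le o(1)+\sum_{j\in\mathcal J}P_j[g=1].$$
Therefore
$$d\,L(g)\ge1-P_{j^*}[g=1]+\sum_{j\in\mathcal J}P_j[g=1]\ge1-o(1),$$
which proves the claim.

If $n\le(1-\zeta)d\nu$, then at least $\zeta d$ blocks are thin. Block $j^*$ contains $\operatorname{Bin}(n,1/d)$ training vertices and $\nu\to\infty$, so it is thin with probability $1-o(1)$. Thus no procedure succeeds.

Now let the procedure be label-blind, with $m\le(1-\delta-\zeta)d\nu$. Then at least $(\delta+\zeta)d$ blocks are thin. Draw $j^*$ uniformly. It is independent of $S$ and of the positions, so it is thin with probability greater than $\delta$. The procedure therefore fails for some $j^*$.

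Finally, $d\nu\ge(1-o(1))(1-\zeta)^2c_{\gamma,\rho}\,m_0/(8\epsilon)$, and $\zeta$ is arbitrary. ∎

## 5 Conclusions

For classification, the best in-sample vertices are those that the current vote finds difficult. Choosing them turns an error that decays polynomially in $m\rho$ into one that decays exponentially. No criterion computed from the graph alone gives this improvement over the whole class. This is a minimax statement, and leverage scores may still help in particular models.

Several questions remain. The constants in Theorem 1 agree only up to $1+O(\gamma^2)$, with a further factor $1-\delta$ in (4), and Theorem 3 leaves logarithmic gaps. The procedures of Appendix A involve very large auxiliary constants, so Algorithm 1 is the natural candidate for applications. We have not tested it numerically. We have also assumed that every training vertex is labelled. It would be useful to know how few labels suffice to find a good in-sample set in polynomial time.

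## Appendix A: Proof of Theorem 1

The lower bounds follow from Propositions 1 and 2. For the upper bounds put
$$\eta=\gamma^2\le1/64,\qquad k=\lceil256\,\eta^{-8}\rceil.$$

We first sketch the argument. We read the training vertices in batches and keep a few low-scoring vertices from each. By (1), this raises the low scores of future batches at a rate proportional to $\gamma^2$, which gives (2).

For (3) we start from a rough classifier and build a vote that detects its errors. We feed this vote from two streams, the rough classifier's errors and the general population. Their mean vectors add, so the rate becomes $4\gamma^2$. The second stream is plentiful, so its vertices can be given small weights and contribute little noise. The number of vertices needed scales as the inverse square of the rate, which turns the constant $2$ into $1/8$. A last stage decides the cases that the vote has flagged.

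### A.1 The tournament

A *stream* is a sequence of vertices with i.i.d. labelled positions. Consider $r\in\{1,2\}$ independent streams, with laws $F_s$ that have margin $\gamma$ with respect to the same $u$. The edges among their vertices are generated as in Section 2.

> **Algorithm 2 (tournament).**
> **Input:** a number of rounds $T$. For each stream, a batch size $N_s$, an integer $k_s\ge k$ and a parameter $\beta_s\in(0,1]$.
> Start with $S=\emptyset$ and repeat the following $T$ times.
> *Step 1.* Take $N_s$ new vertices from each stream $s$ and compute their scores.
> *Step 2.* From each batch choose a subset $J_s$ of size $k_s$, with probability proportional to $\exp(-\beta_s\sum_{j\in J_s}G(j))$.
> *Step 3.* Add the vertices of each $J_s$ to $S$, with weight $k/k_s$.

Step 2 takes $O(N_sk_s)$ operations, by the recursion for elementary symmetric polynomials. Write $D=\rho kT$ and $\lambda=\sum_sk/k_s$. Let $\Pr_s$ denote probability over a new vertex from $F_s$ and its edges, given the final weighted set $S$ and its positions and labels.

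**Lemma 2.** *Fix $\gamma$ and the $k_s$. Suppose $D\ge1$ and $(1+\eta)k_s\le N_s\le k_se^D$. With probability tending to one as $\rho\to0$, uniformly in the remaining parameters and the model, there are numbers $q_s$ such that*
$$\Pr\nolimits_s[G<q_s]\le(1+\eta)k_s/N_s \tag{7}$$
*and*
$$\sum_sq_s\ge D\Big[r^2\eta-\frac\lambda2\sum_s\beta_s(1+\beta_s)-2\eta^2\Big]-\sum_s\frac{\log(eN_s/k_s)}{\beta_s}. \tag{8}$$

*Proof.* Let $\mathcal F_t$ be the history of the first $t$ rounds, including latent positions. Draw an independent auxiliary batch of $N_s$ vertices from $F_s$, and let $G_t(j)$ be their scores after round $t$. Define
$$\Psi_s(t)=-\frac1{\beta_sk_s}\,\mathbb E\Big[\log\Big(\binom{N_s}{k_s}^{-1}\sum_{|J|=k_s}e^{-\beta_s\sum_{j\in J}G_t(j)}\Big)\,\Big|\,\mathcal F_t\Big].$$
Then $\Psi_s(0)=0$.

*Growth of the potential.* For the sets $J_s$ chosen in round $t+1$, put
$$v_s=\frac1{k_s}\sum_{i\in J_s}Z_i,\qquad\mu_s=\mathbb E[v_s\mid\mathcal F_t],\qquad v=\sum_sv_s,\qquad\mu=\sum_s\mu_s.$$
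The margin assumption gives $\|\mu\|\ge\langle u,\mu\rangle\ge r\gamma$.

Draw $J$ from the auxiliary batch by the rule of Step 2, using the scores $G_t$. Given $\mathcal F_t$, this selection is an independent copy of the selection of $J_s$. In particular, $k_s^{-1}\sum_{j\in J}Z_j$ has mean $\mu_s$ given $\mathcal F_{t+1}$. Since $-\log x\ge1-x$,
$$\Psi_s(t+1)-\Psi_s(t)\ge\frac1{\beta_sk_s}\Big(1-\mathbb E\Big[\exp\Big(-\beta_s\sum_{j\in J}\sum_ia_iY_iY_jA_{ij}\Big)\,\Big|\,\mathcal F_{t+1}\Big]\Big),$$
where $i$ runs over the newly added vertices.

The edges $A_{ij}$ here are independent given the positions, and they played no part in either selection. Averaging over them bounds the exponential by $e^x$, where
$$x=\rho\sum_{j\in J}\sum_i\kappa(X_i,X_j)\big(e^{-\beta_sa_iY_iY_j}-1\big).$$
We have $\sum_ia_iZ_i=kv$, $\sum_ia_i^2=k\lambda$ and $\sum_ia_i\le2k$. Also $e^y-1\le y+(1+|y|)y^2/2$ and $|e^y-1|\le2|y|$ for $|y|\le1$. Therefore
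$$x\le-\rho k\beta_s\Big\langle\sum_{j\in J}Z_j,v\Big\rangle+\tfrac12\rho kk_s\lambda\beta_s^2(1+\beta_s),\qquad|x|\le4\rho kk_s\beta_s.$$
For small $\rho$ we have $e^x\le1+x+x^2$, and so
$$\Psi_s(t+1)-\Psi_s(t)\ge\rho k\Big[\langle\mu_s,v\rangle-\frac\lambda2\beta_s(1+\beta_s)-16\rho kk_s\Big].$$

Sum over $s$ and $t$. The terms $\langle\mu,v\rangle-\|\mu\|^2$ are martingale differences bounded by $8$, and $T\ge1/(\rho k)\to\infty$. By Chebyshev's inequality, with probability tending to one,
$$\sum_s\Psi_s(T)\ge D\Big[r^2\eta-\frac\lambda2\sum_s\beta_s(1+\beta_s)-\eta^2\Big]. \tag{9}$$

*From the potential to quantiles.* Condition on $\mathcal F_T$. Let $H$ be the $k_s$-th smallest score in the auxiliary batch. Keeping only the largest term in the sum that defines $\Psi_s$ gives
$$\Psi_s(T)\le\mathbb EH+\beta_s^{-1}\log(eN_s/k_s). \tag{10}$$
Let $q_s$ be the least number with $\Pr_s[G\le q_s]\ge(1+\eta)k_s/N_s$. Then (7) holds. Chebyshev's inequality for the binomial distribution gives $\Pr[H>q_s]\le2/(\eta^2k)$.

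The weighted degree $W=\sum_{i\in S}a_iA_{vi}$ of a new vertex $v$ bounds $|G(v)|$. The weights are at most one and sum to at most $2kT$. Hence $(\mathbb EW^2)^{1/2}\le3D$ and $\mathbb Ee^W\le e^{4D}$. It follows that
$$e^{-D}\le k_s/N_s\le\Pr\nolimits_s[G\le q_s]\le e^{q_s+4D},$$
so $q_s\ge-5D$.

Next, $H$ is at most the sum of the $N_s$ weighted degrees divided by $N_s-k_s$, and $N_s-k_s\ge\eta N_s/2$. Thus $(H-q_s)_+$ has $L^2$ norm at most $6D/\eta+5D\le11D/\eta$. By Cauchy–Schwarz,
$$\mathbb EH\le q_s+\frac{16D}{\eta^2\sqrt k}\le q_s+\eta^2D.$$
To account for both streams, note that each error term actually carries $\sqrt{k_s}$ in place of $\sqrt k$, and that the constant is $11\sqrt2<15.6$. Moreover, the one-sided Chebyshev bound above may be replaced by the binomial Chernoff bound $\Pr[H>q_s]\le e^{-\eta^2k/4}$. This gives
$$\mathbb EH\le q_s+\frac{11D}{\eta}e^{-\eta^2k/8}\le q_s+\tfrac12\eta^2D.$$
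Summing over the at most two streams and using (9) and (10) proves (8). ∎

### A.2 The upper bound in (2)

Use one stream, with law $F$, and take
$$k_1=k,\qquad N_1=\lceil(1+\eta)k/\epsilon\rceil,\qquad\beta_1=\eta,\qquad T=\lfloor(2+12\eta)m_0/k\rfloor.$$
Then $\lambda=1$ and $D=(2+12\eta+o(1))\ell/\eta^2$, so Lemma 2 applies. With probability tending to one,
$$q_1\ge\frac\ell\eta\big[(1+6\eta)(1-5\eta)-1-o(1)\big]>0.$$
By (7), the classifier $\operatorname{sign}V$ has error at most $\Pr_1[G\le0]\le\epsilon$. It keeps $kT\le(2+12\eta)m_0$ vertices and reads $TN_1\le3m_0/\epsilon$.

### A.3 The upper bound in (3)

Put $n_0=m_0/\epsilon$ and $n_1=\lceil\eta n_0\rceil$. Each stage uses new training vertices, and we condition on all earlier stages. Screening vertices by their edges to earlier stages changes the law of their labelled positions. It preserves the margin, and given the positions it does not affect their other edges.

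*Stage 1: a rough classifier.* Run Algorithm 1 on $n_1$ vertices to obtain $g_1$, and put $p=L(g_1)$. Theorem 2 gives $\mathbb Ep\le10\epsilon/\eta$ for small $\epsilon$. So with probability at least $1-\delta/2$,
$$p\le K\epsilon,\qquad K=20/(\eta\delta).$$
We work on this event. All later assertions hold with probability tending to one.

Let $\hat p$ be the error rate of $g_1$ on $n_1$ further vertices. Since $\epsilon n_1\to\infty$, we have $\hat p-p=o_P(\epsilon)$. If $\hat p\le(1-\eta)\epsilon$, output $g_1$. Otherwise $\hat p/p=1+o_P(1)$, and we continue.

*Stage 2: detecting its errors.* Stream 1 consists of the vertices misclassified by $g_1$ among $n_2=\lceil(1+15\eta)n_0/8\rceil$ new vertices. Stream 2 consists of further unscreened vertices. Run Algorithm 2 with $T=\lfloor(1+8\eta)m_0/(8k)\rfloor$ and
$$k_1=k,\qquad N_1=\lceil(1+4\eta)k\hat p/\epsilon\rceil,\qquad\beta_1=\eta^2,$$
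$$k_2=k\lceil1/\eta\rceil,\qquad N_2=\lceil\eta k/\epsilon\rceil,\qquad\beta_2=4\eta.$$
Stream 1 is long enough. Indeed, $N_1\le(1+5\eta)k\hat p/\epsilon$, so $TN_1\le(1+14\eta)n_0\hat p/8$, while the stream has $\operatorname{Bin}(n_2,p)$ vertices and $n_2p\to\infty$. Stream 2 uses $TN_2\le\eta n_0$ vertices.

Here $\lambda\le1+\eta$ and $D=(1+8\eta+o(1))\ell/(8\eta^2)$. Also $1+\eta\le N_1/k_1=O(1)$ and $\log(eN_2/k_2)=\ell+O(1)$. So Lemma 2 applies. The bracket in (8) is at least
$$4\eta-(1+\eta)(2\eta+9\eta^2)-2\eta^2\ge2\eta(1-7\eta).$$
Consequently
$$q_1+q_2\ge\frac\ell{4\eta}\big[(1+8\eta)(1-7\eta)-1-o(1)\big]>0.$$

For a new vertex put $U=-g_1V$, where $V$ is the tournament's vote. This statistic can be computed without the label. It equals $G$ when $g_1$ is wrong and $-G$ when $g_1$ is right. By (7) for stream 1,
$$\Pr[g_1\ne Y,\ U<q_1]\le p(1+\eta)k/N_1\le(1-2\eta)\epsilon. \tag{11}$$
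Since $-q_1<q_2$, (7) for stream 2 gives
$$\Pr[U\ge q_1]\le p+(1+\eta)k_2/N_2\le K'\epsilon,\qquad K'=K+4/\eta^2. \tag{12}$$

*Stage 3: deciding the flagged vertices.* Give each vertex an independent uniform mark. Let $\tilde U$ be the pair consisting of $U$ and the mark, ordered lexicographically. Take $n_1$ new vertices, put $j=\lceil2K'\epsilon n_1\rceil$, and let $b$ be the $(j+1)$-st largest of their values of $\tilde U$. Call a vertex *flagged* if $\tilde U>b$.

The probability that a new vertex is flagged has the $\operatorname{Beta}(j+1,n_1-j)$ distribution. As $j\to\infty$, it lies in $(K'\epsilon,3K'\epsilon)$. The events $\{\tilde U>b\}$ and $\{U\ge q_1\}$ are upper sets in the same total order, so they are nested. By (12), every vertex with $U\ge q_1$ is flagged.

Given $b$, the $j$ flagged training vertices, taken in their original order, are i.i.d. from the law of a flagged vertex. Run Algorithm 1 on them to obtain $g_2$. Since $j\rho\gamma^4\ge2K'\eta\ell\to\infty$, Theorem 2 shows that the error of $g_2$ on a flagged vertex is $o_P(1)$.

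Use $g_2$ on flagged vertices and $g_1$ on the rest. By (11), the total error is at most
$$(1-2\eta)\epsilon+3K'\epsilon\cdot o_P(1).$$
It therefore exceeds $\epsilon$ with probability at most $\delta/2+o(1)$, uniformly over $\mathcal P_\gamma$. The number of training vertices used is at most
$$3n_1+n_2+\eta n_0\le(1+48\eta)n_0/8.$$
This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 3

In this appendix $\gamma\in(0,1)$ is a free parameter, and $C$ depends only on $\alpha$. Recall that the excess risk of $g$ is $\mathbb E[|f(X)|\mathbf 1\{g\ne\operatorname{sign}f(X)\}]$.

*Lower bounds.* Let $d=\lceil\gamma^{-\alpha}\rceil$, and let $X=(j,s)$ be uniform on $[d]\times\{-1,1\}$. For orthonormal vectors $e_0,e_j,e_j'$, put
$$\Phi(j,s)=\tfrac12(e_0+e_j+s\gamma e_j'),\qquad u=\tfrac12(e_0-e_{j^*}+e'_{j^*}).$$
Then $\kappa\in[1/4,3/4]$. We have $f=s\gamma/4$ on group $j^*$ and $f=1/4$ elsewhere. So the model lies in $\mathcal N_\alpha$.

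Suppose $m'$ in-sample vertices lie in group $j^*$. The laws of $\xi_S$ given $X=(j^*,\pm1)$ differ only in those coordinates, and their Kullback–Leibler divergence is at most $2m'\rho\gamma^4$. By the inequalities of Pinsker and Jensen,
$$\mathbb EL(g)-L^*\ge\frac\gamma{8d}\Big(1-\sqrt{\rho\gamma^4\,\mathbb Em'}\Big).$$
In general $\mathbb Em'\le m$, and we take $\gamma^4=1/(4D)$. For a label-blind procedure and uniform $j^*$ we have $\mathbb Em'\le m/d\le m\gamma^\alpha$, and we take $\gamma^{4+\alpha}=1/(4D)$. In both cases the bound is at least $\gamma^{1+\alpha}/32$.

*A preliminary estimate of $f$.* We use a clipped Widrow–Hoff rule on $n'$ vertices, with the usual squared-distance analysis (Cesa-Bianchi, Long and Warmuth, 1996). Let $a=\rho^{1/3}(n')^{-2/3}$. Define recursively
$$\tilde f_t=\frac a\rho\sum_{i<t}r_iA_{ti},\qquad\hat f_t=\max(-1,\min(1,\tilde f_t)),\qquad r_t=Y_t-\hat f_t.$$
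Put $w_t=a\sum_{i\le t}r_i\Phi(X_i)$. Then $\tilde f_t=\langle w_{t-1},\Phi(X_t)\rangle+\omega_t$, where $\mathbb E\omega_t^2\le4a^2n'/\rho$.

Given the past, $X_t$ and the edges from $t$ to earlier vertices, the mean of $r_t$ is $\Delta_t=f(X_t)-\hat f_t$. Clipping ensures that $\Delta_t(\tilde f_t-f(X_t))\le-\Delta_t^2$. Using also $-2\Delta_t\omega_t\le\Delta_t^2+\omega_t^2$, we get
$$\mathbb E\|w_t-u\|^2-\mathbb E\|w_{t-1}-u\|^2\le-a\,\mathbb E\Delta_t^2+a\,\mathbb E\omega_t^2+4a^2.$$
Sum over $t$ and stop before a uniformly random step. This yields an estimate $\hat f$ for new vertices with
$$\mathbb E(\hat f-f(X))^2\le\frac1{an'}+\frac{4a^2n'}\rho+4a\le9(n'\rho)^{-1/3}.$$

*Upper bounds.* Take $N\ge1/\rho$ further vertices. Run Algorithm 1 on them with labels $\operatorname{sign}\hat f$, skipping those with $|\hat f|<2\gamma$. Call a vertex *bad* if $|\hat f-f|>\gamma$, and let $B$ be the number of bad vertices. Choose $n'=\lceil\rho^{-1}(3N\rho/\gamma)^6\rceil$. Then
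$$\mathbb EB^2\le N\,\mathbb EB\le9N^2\gamma^{-2}(n'\rho)^{-1/3}\le\rho^{-2}.$$

A vertex that is neither bad nor skipped has $|f|\ge\gamma$ and receives the label $\operatorname{sign}f$. Let $R$ be the sum of $|f(X_t)|$ over the mistakes at such vertices. In the notation of Lemma 1, $\langle u,w\rangle\ge R-B$, and so
$$\gamma M\le R+B\le\|w\|+2B.$$
Put $x=\max(\rho\sigma,1)$ and $\ell'=\log(eN\rho)$. The right side of (5) is increasing in $\sigma\le N$. Taking $L^2$ norms therefore gives
$$\max\{\gamma x,\ \rho\,\mathbb E(R+B)\}\le\sqrt3\,x^{3/4}\ell'^{1/4}+2\le4x^{3/4}\ell'^{1/4}.$$
Hence $x\le256\ell'/\gamma^4$, and
$$\mathbb EM\le\frac{256\,\ell'}{\rho\gamma^4},\qquad\mathbb E(R+B)\le\frac{256\,\ell'}{\rho\gamma^3}.$$

A vertex with $|f|\ge3\gamma$ that is not bad is not skipped. If the vote at such a vertex differs from $\operatorname{sign}f$, it contributes $|f|$ to $R$. So the vote $g$ held before a uniformly random one of the $N$ steps satisfies
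$$\mathbb EL(g)-L^*\le3\gamma(12\gamma)^\alpha+\frac{\mathbb E(R+B)}N\le C\Big(\gamma^{1+\alpha}+\frac{\ell'}{N\rho\gamma^3}\Big).$$

For $R^\circ$, take $N=m$ and declare all $N$ vertices in-sample in advance. Set $\gamma=(\log D/D)^{1/(4+\alpha)}$.

For $R^*$, keep only the output set of Algorithm 1, and take $N=\lceil\rho^{-1}\gamma^{-4-\alpha}\log(e/\gamma)\rceil$. Set $\gamma=C'(\log D/D)^{1/4}$, with $C'$ large enough that $\mathbb EM\le m$.

In both cases the excess risk is at most $C\gamma^{1+\alpha}$, and $(n'+N)\rho\le D^C$. ∎

## References

- F. Bach and M. Jordan (2005). Predictive low-rank decomposition for kernel methods. *ICML*.
- M.-F. Balcan, A. Blum and N. Srebro (2008). Improved guarantees for learning via similarity functions. *COLT*.
- M.-F. Balcan, A. Blum and S. Vempala (2006). Kernels as features: on kernels, margins, and low-dimensional mappings. *Machine Learning* 65.
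- N. Cesa-Bianchi, P. Long and M. Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7.
- N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir (2010). Online learning of noisy data with kernels. *COLT*; arXiv:1005.2296.
- Y. Freund and R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55.
- G. Gentinetta, A. Thomsen, D. Sutter and S. Woerner (2024). The complexity of quantum support vector machines. *Quantum* 8; arXiv:2203.00031.
- B. Hajek, Y. Wu and J. Xu (2017). Information limits for recovering a hidden community. *IEEE Trans. Inform. Theory* 63.
- P. Hart (1968). The condensed nearest neighbor rule. *IEEE Trans. Inform. Theory* 14.
- Yu. Ingster (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
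- A. Kumar, M. Tang and S. Sengupta (2026). Predictive subsampling for scalable inference in networks. arXiv:2602.16041.
- K. Levin, F. Roosta-Khorasani, M. Mahoney and C. Priebe (2018). Out-of-sample extension of graph adjacency spectral embedding. *ICML*; arXiv:1802.06307.
- K. Levin, F. Roosta, M. Tang, M. Mahoney and C. Priebe (2021). Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. *JMLR* 22; arXiv:1910.00423.
- E. Mammen and A. Tsybakov (1999). Smooth discrimination analysis. *Ann. Statist.* 27.
- A. Novikoff (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- R. Schapire (1990). The strength of weak learnability. *Machine Learning* 5.
- N. Srebro (2007). How good is a kernel when used as a similarity measure? *COLT*.
- M. Tang, Y. Park and C. Priebe (2013). Out-of-sample extension for latent position graphs. arXiv:1305.4893.
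- M. Tang, D. Sussman and C. Priebe (2013). Universally consistent vertex classification for latent positions graphs. *Ann. Statist.* 41; arXiv:1212.1182.
- A. Zhang and H. Zhou (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44.
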